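# Majority Vote Compressed Sensing: A Counterexample and a Short Proof for Unweighted Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit majority vote compressed sensing (MVCS), in which $n$ devices hold $k$-sparse unit vectors in $\mathbb R^d$ and a non-coherent receiver estimates the direction of their sum. The main theorem of Hellström, Jeong, Özgür, Fodor and Fischione asserts that $T=\mathcal O(kn\log(d)/\epsilon^2)$ votes give error at most $\epsilon$. We show that this statement is false: already with four devices, no number of votes and no decoding threshold achieves arbitrarily small error. The cause is that each vote is weighted by the magnitude of a projection. When this magnitude is replaced by its mean, the asserted guarantee holds for all messages with nonzero sum, with the same channel, average power and receiver. The proof is short and uses no earlier recovery theorem. The same argument gives the exact error floor of the original scheme.

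## I. Introduction

In over-the-air computation (AirComp), devices transmit simultaneously and the receiver extracts a function of their messages from the superposition. Non-coherent schemes do this without aligning phases. In the majority vote scheme of Şahin [2], each device activates one of two radio resources, and the receiver records which resource carries more energy.

Hellström et al. [1] proposed to vote on Gaussian projections of sparse messages $\mathbf x_1,\dots,\mathbf x_n$. Their receiver decodes the outcomes with the passive algorithm of Zhang, Yi and Jin [3] for 1-bit compressed sensing (1bCS). Write $\mathbf f=\sum_i\mathbf x_i$. Their main result [1, Theorem 3] asserts that $T=\mathcal O(kn\log(d)/\epsilon^2)$ votes suffice for

$$
\Pr\left(\left\|\hat{\mathbf f}-\frac{\mathbf f}{\|\mathbf f\|_2}\right\|_2\le\epsilon\right)\ge 1-e^{1-\delta}. \tag{1}
$$

The order notation comes from [1, Eq. (11)]. It suppresses the dependence on $\delta$ and the inverse square of a correlation parameter.

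**We do not prove this theorem as stated, because it is false.** The result imported from [3] requires the conditional mean of a received bit to depend on a single projection. In [1, Eq. (28)], that mean is written as a function of the projection of $\mathbf f$. However, its denominator contains the total energy of the votes, which depends on the projections of the individual messages. This biases the decoder.

Our main idea is to make the denominator constant by giving all votes the same received energy. The mean of the received bit is then a sum of one term per device. Since the messages have unit norm, each term contributes the same multiple of its message, and the decoder is centered on $\mathbf f$.

The ingredients have precedents. Unweighted votes are the hard-coded participation rule of [2], whose error probability in Rayleigh fading is computed there. The Gaussian identity in Lemma 2 is standard in 1bCS [4]. Controlling the empirical correlation in the $\ell_\infty$-norm is the approach of [3] and of Shen's concise analysis of hard thresholding [5]. Those proofs pass through an optimization problem, whereas we use the classical coordinatewise argument for soft thresholding [6]. Asking which vector a decoder estimates when its model is wrong follows the mismatch principle [7]. Superimposed non-linear measurements of a single source are studied in [8], and unbiased non-coherent aggregation from unquantized energies in [9], [10]. We know of no earlier correction or alternative proof of [1, Theorem 3].

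Our contributions are the following:

- We prove (1) for unweighted votes and all admissible messages, with explicit constants. The entire proof is Lemma 1, Lemma 2 and Theorem 1.
- For the unchanged scheme of [1], we determine the error floor exactly, and we prove (1) whenever the floor is zero (Theorem 2).
- We disprove [1, Theorem 3]. Among nondecreasing weights, only the constant weight gives (1) for all messages (Theorem 3).
- We show that the suppressed correlation factor is not an absolute constant and cannot be dropped (Proposition 1).

## II. Background

### A. 1-bit Compressed Sensing

Let $(\mathbf m_t,b[t])$, $t=1,\dots,T$, be independent copies of a pair $(\mathbf m,b)$, where $\mathbf m\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $b\in\{-1,1\}$. Define

$$
\mathbf w\triangleq\frac1T\sum_{t=1}^T b[t]\,\mathbf m_t,\qquad \mathbf v\triangleq\mathbb E[\mathbf w]=\mathbb E[b\,\mathbf m].
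$$

The usual 1bCS model [3], [4] assumes that $\mathbb E[b\mid\mathbf m]$ is a function of $\langle\mathbf m,\mathbf x_*\rangle$ for a unit vector $\mathbf x_*$. Then $\mathbf v=\lambda\mathbf x_*$, and $\lambda$ is the correlation parameter mentioned above. We make no assumption on how $b$ depends on $\mathbf m$.

### B. Passive Algorithm

For $\gamma\ge0$, let $P_\gamma(\alpha)=\operatorname{sgn}(\alpha)\max\{|\alpha|-\gamma,0\}$, applied to vectors entrywise. The passive algorithm returns

$$
\hat{\mathbf f}=\frac{P_\gamma(\mathbf w)}{\|P_\gamma(\mathbf w)\|_2}, \tag{2}
$$

or $\hat{\mathbf f}=\mathbf 0$ if $P_\gamma(\mathbf w)=\mathbf 0$. Unless stated otherwise, we fix $\delta>0$ and $c\ge1$ and use a threshold of the form given in [1],

$$
\gamma=2c\sqrt{\frac{\delta+\log d}{T}}. \tag{3}
$$

**Lemma 1.** *If $\mathbf v\neq\mathbf 0$, then with probability at least $1-2e^{-\delta}$,*

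$$
\|P_\gamma(\mathbf w)-\mathbf v\|_2\le2\gamma\sqrt{\|\mathbf v\|_0}
\qquad\text{and}\qquad
\left\|\hat{\mathbf f}-\frac{\mathbf v}{\|\mathbf v\|_2}\right\|_2\le\frac{4\gamma\sqrt{\|\mathbf v\|_0}}{\|\mathbf v\|_2}.
$$

*Proof.* Fix a coordinate $j$ and let $X=b\,m[j]$. Since $|X|=|m[j]|$, we have $\mathbb E\cosh(uX)=e^{u^2/2}$ for all real $u$. Jensen's inequality and the AM–GM inequality give

$$
\mathbb E\,e^{u(X-\mathbb EX)}\le\mathbb E\,e^{uX}\;\mathbb E\,e^{-uX}\le\big(\mathbb E\cosh(uX)\big)^2=e^{u^2}.
$$

The Chernoff bound with $u=\pm\gamma/2$ yields

$$
\Pr\big(|w[j]-v[j]|>\gamma\big)\le2e^{-T\gamma^2/4}\le 2e^{-\delta}/d.
$$

Hence $\|\mathbf w-\mathbf v\|_\infty\le\gamma$ with probability at least $1-2e^{-\delta}$.

On this event, $\mathbf p=P_\gamma(\mathbf w)$ vanishes wherever $\mathbf v$ does, and it differs from $\mathbf v$ by at most $2\gamma$ in every other coordinate. This is the first bound. Since $\mathbf p=\|\mathbf p\|_2\hat{\mathbf f}$ and $\|\hat{\mathbf f}\|_2\le1$, the second follows from

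$$
\big\|\,\|\mathbf v\|_2\hat{\mathbf f}-\mathbf v\big\|_2\le\big|\,\|\mathbf v\|_2-\|\mathbf p\|_2\big|+\|\mathbf p-\mathbf v\|_2\le2\|\mathbf p-\mathbf v\|_2. \qquad\blacksquare
$$

## III. Majority Vote 1-bit Compressed Sensing

In this section, we describe the original and the corrected scheme together, and we prove the guarantee for the corrected one.

### A. System Model and Assumptions

We use the model of [1]. Device $i\in\{1,\dots,n\}$ holds a fixed message $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_2=1$ and $\|\mathbf x_i\|_0\le k$. We assume $\mathbf f\ne\mathbf 0$, so that (1) is defined. All parties share a standard Gaussian matrix $\mathbf M\in\mathbb R^{T\times d}$ with rows $\mathbf m_t$.

In channel use $t\in\{1,\dots,2T\}$, device $i$ sends $a_i[t]$ and the receiver observes

$$
y[t]=\sum_{i=1}^n l_ih_i[t]a_i[t]+z[t].
$$

The path gains $l_i>0$ are known. The fading $h_i[t]\sim\mathcal{CN}(0,\sigma_h^2)$ and the noise $z[t]\sim\mathcal{CN}(0,\sigma_z^2)$ are unknown, have positive variances, and are independent of each other and of $\mathbf M$, across all devices and channel uses. The power constraint is $\mathbb E|a_i[t]|^2\le\overline P$. Probabilities are taken over $\mathbf M$, the fading and the noise.

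### B. Transmitter Baseband

Let $g$ be a standard Gaussian variable and $\mu\triangleq\mathbb E|g|=\sqrt{2/\pi}$. A *weight* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with $\mathbb E\,\omega(|g|)=\mu$.

For $t\le T$, device $i$ computes $s_i[t]=\langle\mathbf m_t,\mathbf x_i\rangle$, which is standard Gaussian. It sends the amplitude

$$
\sqrt{p_i\,\omega(|s_i[t]|)},\qquad p_i=\sqrt{2\pi}\,\overline P\,\frac{l_{\min}^2}{l_i^2},\qquad l_{\min}=\min_i l_i,
$$

in channel use $t+T$ if $s_i[t]>0$, and in channel use $t$ if $s_i[t]<0$. It is silent in the other one. Two weights are of interest:

- **Weighted votes**, $\omega(r)=r$. This is exactly the transmitter of [1, Eqs. (16)–(18)].
- **Unweighted votes**, $\omega(r)=\mu$. This is our only change to the scheme.

Every weight has the same average power, $\mathbb E|a_i[t]|^2=p_i\mu/2=\overline P\,l_{\min}^2/l_i^2\le\overline P$.

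### C. Receiver Baseband

As in [1], the receiver forms the bits

$$
b[t]=\operatorname{sgn}\big(|y[t+T]|^2-|y[t]|^2\big)
$$

and applies (2). The pairs $(\mathbf m_t,b[t])$ are independent and identically distributed, so we drop $t$ when we consider a single vote. Define

$$
G\triangleq\sqrt{2\pi}\,\overline P\,l_{\min}^2\sigma_h^2,\qquad q\triangleq\frac{2\sigma_z^2}{G},\qquad \kappa\triangleq\frac{\mu^2}{\mu n+q},\qquad \lambda\triangleq\kappa\|\mathbf f\|_2.
$$

**Lemma 2.** *For every weight,*

$$
\theta\triangleq\mathbb E[b\mid\mathbf m]=\frac{\sum_i\omega(|s_i|)\operatorname{sgn}(s_i)}{\sum_i\omega(|s_i|)+q}. \tag{4}
$$

*For unweighted votes, $\mathbf v=\kappa\mathbf f$.*

*Proof.* Given $\mathbf m$, the two received symbols are independent circular complex Gaussians. Their energies are therefore independent exponential variables, with means

$$
\sigma_\pm^2=G\sum_{i:\ \pm s_i>0}\omega(|s_i|)+\sigma_z^2.
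$$

Thus $b=1$ with conditional probability $\sigma_+^2/(\sigma_+^2+\sigma_-^2)$, which gives (4).

The vector $\mathbf m-s_i\mathbf x_i$ is centered and independent of $s_i$, so $\mathbb E[\operatorname{sgn}(s_i)\,\mathbf m]=\mu\mathbf x_i$. For unweighted votes, the denominator in (4) is constant, and hence

$$
\mathbf v=\mathbb E[\theta\,\mathbf m]=\frac{\mu}{\mu n+q}\sum_i\mu\,\mathbf x_i=\kappa\mathbf f. \qquad\blacksquare
$$

The corrected main theorem follows at once.

**Theorem 1.** *Let the votes be unweighted, let $\epsilon>0$, and let*

$$
T\ge\frac{64c^2}{\lambda^2}\cdot\frac{kn(\delta+\log d)}{\epsilon^2}. \tag{5}
$$

*Then $\big\|\hat{\mathbf f}-\mathbf f/\|\mathbf f\|_2\big\|_2\le\epsilon$ with probability at least $1-2e^{-\delta}$. In particular, (1) holds.*

*Proof.* By Lemma 2, $\mathbf v$ has the direction of $\mathbf f$, norm $\lambda$, and at most $kn$ nonzero entries. Lemma 1 bounds the error by $4\gamma\sqrt{kn}/\lambda$, which is at most $\epsilon$ by (3) and (5). $\blacksquare$

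**Remark 1.** Unweighted votes also preserve the norm of $\mathbf f$, because $\kappa$ does not depend on the messages. We have $1/(\kappa n)\le\frac\pi2(1+q/n)$. By the first bound of Lemma 1, $P_\gamma(\mathbf w)/(\kappa n)$ is within $\epsilon$ of the average $\mathbf f/n$, with probability at least $1-2e^{-\delta}$, as soon as

$$
T\ge40c^2(1+q/n)^2\,\frac{kn(\delta+\log d)}{\epsilon^2}.
$$

## IV. Limits of the Original Guarantee

In this section, we determine what is true of the unchanged scheme. We also show that both the change of weight and the factor $\lambda^{-2}$ in Theorem 1 are needed. Nothing here is used in the proof above.

### A. Error Floor

For weighted votes, (4) gives

$$
\mathbf v=\mathbb E\left[\frac{\langle\mathbf m,\mathbf f\rangle\,\mathbf m}{\sum_i|s_i|+q}\right].
$$

**Theorem 2.** *Let the votes be weighted. Then $\|\mathbf v\|_2\ge\lambda$. Define*

$$
\epsilon_\infty\triangleq\left\|\frac{\mathbf v}{\|\mathbf v\|_2}-\frac{\mathbf f}{\|\mathbf f\|_2}\right\|_2 .
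$$

*If $T$ satisfies (5), then with probability at least $1-2e^{-\delta}$,*

$$
\epsilon_\infty-\epsilon\le\left\|\hat{\mathbf f}-\frac{\mathbf f}{\|\mathbf f\|_2}\right\|_2\le\epsilon_\infty+\epsilon. \tag{6}
$$

*Moreover, $\epsilon_\infty=0$ if the inner products $\langle\mathbf x_i,\mathbf x_j\rangle$, $i\ne j$, are all equal. This includes $n\le2$, orthogonal messages and identical messages.*

*Proof.* The component of $\mathbf m$ orthogonal to all messages is centered and independent of $\theta$. So $\mathbf v$ lies in the span of the messages, and $\|\mathbf v\|_0\le kn$. By the Cauchy–Schwarz inequality,

$$
\mu^2\|\mathbf f\|_2^2=\big(\mathbb E|\langle\mathbf m,\mathbf f\rangle|\big)^2\le\mathbb E\left[\frac{\langle\mathbf m,\mathbf f\rangle^2}{\sum_i|s_i|+q}\right]\mathbb E\Big[\sum_i|s_i|+q\Big]=\langle\mathbf v,\mathbf f\rangle(\mu n+q).
$$

Hence $\langle\mathbf v,\mathbf f\rangle>0$ and $\|\mathbf v\|_2\ge\lambda$. Lemma 1 and the triangle inequality give (6).

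If the inner products are equal, then $s_1,\dots,s_n$ are exchangeable. Neither $\langle\mathbf v,\mathbf x_i\rangle=\mathbb E[\theta s_i]$ nor $\langle\mathbf f,\mathbf x_i\rangle$ depends on $i$, so they equal $\langle\mathbf v,\mathbf f\rangle/n$ and $\|\mathbf f\|_2^2/n$, respectively. The vector $\mathbf v-\langle\mathbf v,\mathbf f\rangle\mathbf f/\|\mathbf f\|_2^2$ is thus orthogonal to every message. It also lies in their span, so it is zero. $\blacksquare$

With the threshold (3), the original scheme therefore attains every accuracy exactly when $\epsilon_\infty=0$.

### B. Counterexample

We now give messages with a positive floor that no tuning of $T$ or $\gamma$ can remove. Let $\mathbf e_j$ denote the standard basis vectors.

**Theorem 3.** *Let $d\ge2$, $q>0$, $n=4$, $k=1$, and*

$$
(\mathbf x_1,\mathbf x_2,\mathbf x_3,\mathbf x_4)=(\mathbf e_1,\mathbf e_1,-\mathbf e_1,\mathbf e_2).
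$$

*Let $\omega$ be any nonconstant weight, such as $\omega(r)=r$. Let $A_{T,\epsilon}$ be the event that some $\gamma\ge0$ in (2) gives $\big\|\hat{\mathbf f}-\mathbf f/\|\mathbf f\|_2\big\|_2\le\epsilon$. Then*

$$
\lim_{\epsilon\to0}\ \sup_{T\ge1}\ \Pr(A_{T,\epsilon})=0.
$$

*In particular, for any $\delta>1$ and all sufficiently small $\epsilon$, (1) fails for every $T$ and every threshold.*

*Proof.* Here $\mathbf f=\mathbf e_1+\mathbf e_2$. We first show that $v[2]>v[1]>0$. For $j=1,2$, write $g_j=m[j]$ and $\omega_j=\omega(|g_j|)$, and let

$$
D=3\omega_1+\omega_2+q,\qquad D'=\omega_1+3\omega_2+q.
$$

By (4), $\theta=(\omega_1\operatorname{sgn}g_1+\omega_2\operatorname{sgn}g_2)/D$. The cross term in $\mathbb E[\theta g_j]$ is odd in $g_j$, so $v[j]=\mathbb E[\omega_j|g_j|/D]>0$. Exchanging $g_1$ and $g_2$ turns $D$ into $D'$. Averaging over this exchange gives

$$
v[2]-v[1]=\mathbb E\left[\frac{(\omega_2|g_2|-\omega_1|g_1|)(\omega_2-\omega_1)}{DD'}\right]>0. \tag{7}
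$$

Indeed, $\omega$ is nondecreasing, so the integrand is positive whenever $\omega_1\ne\omega_2$. This has positive probability because $\omega$ is nonconstant.

Next, let $\epsilon<1/\sqrt2$ and $\rho_\epsilon=(1+\sqrt2\epsilon)/(1-\sqrt2\epsilon)$. If a threshold $\gamma$ gives error at most $\epsilon$, then $\hat f[1]$ and $\hat f[2]$ are within $\epsilon$ of $1/\sqrt2$. Hence $w[1]-\gamma$ and $w[2]-\gamma$ are positive, and their ratio lies in $[1/\rho_\epsilon,\rho_\epsilon]$. Adding $\gamma$ to both moves the ratio toward $1$. Therefore

$$
\Pr(A_{T,\epsilon})\le\Pr\big(1/\rho_\epsilon\le w[2]/w[1]\le\rho_\epsilon\big). \tag{8}
$$

Choose $\epsilon_0>0$ with $\rho_{\epsilon_0}<v[2]/v[1]$, and fix $\eta>0$. By the law of large numbers, there is a $T_0$ such that the right side of (8) is at most $\eta$ for all $T>T_0$ and $\epsilon\le\epsilon_0$.

For each of the finitely many $T\le T_0$, the right side of (8) tends to $\Pr(w[2]/w[1]=1)$ as $\epsilon\to0$. This probability is zero, since $\sum_t\tau_t(m_t[2]-m_t[1])$ is a nondegenerate Gaussian for each of the $2^T$ sign vectors $\boldsymbol\tau$. As $\eta$ was arbitrary, the theorem follows. $\blacksquare$

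**Remark 2.** The floor in this example is substantial. For weighted votes, in the noiseless limit $q\to0$,

$$
9v[1]-v[2]=\mathbb E\big[3|g_1|-|g_2|\big]=2\mu,\qquad v[1]+v[2]=\frac{\mu}{\sqrt{10}}\log\frac{4+\sqrt{10}}{4-\sqrt{10}},
$$

where the second identity follows in polar coordinates. The estimate then approaches about $(0.546,0.838)$ instead of $(0.707,0.707)$, so $\epsilon_\infty\approx0.21$.

**Remark 3.** A positive floor does not require cancelling messages. For the histogram data $(\mathbf e_1,\mathbf e_1,\mathbf e_1,\mathbf e_2)$, the denominator $D$ is unchanged and $v[1]$ is tripled. By (7), the first two entries of $\mathbf v$ then have a ratio below $3$, while those of $\mathbf f$ have ratio $3$.

### C. Dependence on the Number of Devices

Finally, we show that the factor $\lambda^{-2}$ cannot be replaced by an absolute constant, even for messages with no floor.

**Proposition 1.** *Let $k=1$, $d=n$ and $\mathbf x_i=\xi_i\mathbf e_i$, where $\boldsymbol\xi$ is uniform on $\{-1,1\}^n$. For weighted or unweighted votes, every estimate $\tilde{\mathbf f}$ computed from $\mathbf M$ and $b[1],\dots,b[T]$ satisfies*

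$$
\Pr\left(\left\|\tilde{\mathbf f}-\frac{\mathbf f}{\|\mathbf f\|_2}\right\|_2\le\frac12\right)\le\frac{17T}{n^2}+\frac2n.
$$

*Proof.* Write (4) as $\theta=N/(S+q)$. Given $\boldsymbol\xi$, the $s_i$ are independent standard Gaussians, and both weights satisfy $\mathbb E\,\omega(|g|)^2\le1$. So $N$ and $S-\mu n$ have second moments at most $n$. Since $|\theta|\le1$ and $|\theta|S\le|N|$,

$$
\mu n|\theta|\le|N|+|S-\mu n|,\qquad\text{and hence}\qquad\mathbb E\,\theta^2\le\frac{4n}{\mu^2n^2}=\frac{2\pi}n.
$$

Let $\mathbb P$ be the joint law of $\boldsymbol\xi$, $\mathbf M$ and the bits. Let $\mathbb Q$ be the law in which the bits are replaced by independent fair signs. A sign with mean $\theta$ has relative entropy at most $\theta^2$ from a fair sign, because $\log x\le x-1$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\pi T/n$.

Let $A$ be the event in the proposition. On $A$, the angle between $\tilde{\mathbf f}$ and $\mathbf f=\boldsymbol\xi$ is at most $\pi/6$, so $\langle\tilde{\mathbf f}/\|\tilde{\mathbf f}\|_2,\boldsymbol\xi\rangle\ge\sqrt{3n}/2$. Under $\mathbb Q$, the estimate is independent of $\boldsymbol\xi$, and Hoeffding's inequality gives $\mathbb Q(A)\le e^{-3n/8}$. As in Fano's method, the data processing inequality for the indicator of $A$ yields

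$$
\frac{2\pi T}{n}\ge\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac{3n}{8}\,\mathbb P(A)-\log2.
$$

Rearranging proves the claim. $\blacksquare$

A constant success probability for all these messages thus requires $T=\Omega(n^2)$, although $kn\log d=n\log n$. For fixed $q$, $c$ and $\delta$, condition (5) with $\epsilon=1/2$ asks for $\mathcal O(n^2\log n)$ votes. It is therefore sharp here up to a logarithmic factor.

## V. Conclusion

The passive algorithm estimates the direction of $\mathbb E[b\,\mathbf m]$, however the bits are generated. With the weighted votes of [1], this direction can differ from that of the aggregate, so [1, Theorem 3] is false as stated. Theorem 2 gives the correct guarantee for that scheme. With unweighted votes, $\mathbb E[b\,\mathbf m]$ is a known multiple of the aggregate, and the intended guarantee follows from one Chernoff bound and a coordinatewise estimate.

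We have not revisited the applications in [1]. The histogram guarantee there is derived from the disproved theorem and should be re-examined. It also remains to compare the two kinds of votes in distributed learning, where a moderate bias may be tolerable.
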